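# On shortest paths on the stable marriage polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diameter of the stable marriage polytope is known in the worst case, with and without ties. The paths behind these bounds, however, can be far longer than necessary. We study how to find a shortest path between two given stable matchings on the 1-skeleton.

For strict preferences, we show that the distance equals the optimum of a covering problem, and derive a polynomial-time approximation scheme for shortest paths. Both results hold for every order polytope. We also show that the exact problem is NP-hard for strict preferences. With ties, the distance is NP-hard to approximate within $n^{1/2-\varepsilon}$, where $n$ is the number of people.

**Keywords:** Stable matchings · Order polytopes · Shortest paths · Approximation schemes

## 1 Introduction

In the stable marriage problem of Gale and Shapley [10], each of $n$ people, men and women, ranks some members of the other side. A matching is *stable* if no man and woman strictly prefer each other to their present situation. We write $\mathcal P_{SM}$ for the convex hull of the characteristic vectors of stable matchings when all rankings are strict, and $\mathcal P_{SMT}$ when ties are allowed. The *distance* between two stable matchings is the length of a shortest path between them on the 1-skeleton. Paths are not required to be monotone in any objective.

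Ratier [20] characterized the edges of $\mathcal P_{SM}$, and Eirinakis, Magos and Mourtos [8] bounded its diameter by $\lfloor n/4\rfloor$. Bauckholt and Sanità [2] characterized the edges of $\mathcal P_{SMT}$ and bounded its diameter by $\lfloor n/3\rfloor$. Both bounds are tight, and both come from splitting the difference of two matchings into components and switching one component at a time. For a given pair of matchings this can be very wasteful, since a detour may allow many components to switch together. Lee [17] points out such shortcuts for order and chain polytopes.

Much of what is known about shortest paths on other polytopes is negative. The problem is NP-hard on simple polytopes [3], and even on associahedra [7]. Unless P = NP, it has no constant-factor approximation on bipartite perfect matching polytopes [5] or on independent set polytopes [4].

**Our results and techniques.** Our main result is that shortest paths on $\mathcal P_{SM}$ can be approximated within $1+\varepsilon$ in polynomial time, for every fixed $\varepsilon>0$ (Theorem 2). We know of no earlier constant-factor approximation. Two hardness results complete the picture:

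- Computing distances on $\mathcal P_{SM}$ exactly is NP-hard, so there is no fully polynomial scheme unless P = NP (Theorem 3).
- On $\mathcal P_{SMT}$, distances are NP-hard to approximate within $n^{1/2-\varepsilon}$, even with ties of length two on one side only (Theorem 4).

Thus ties, which barely affect adjacency and the worst-case diameter, change the approximability of distances completely. The scheme works for all order polytopes, and the hard instances of Theorem 3 come from posets with two levels. Both results therefore also hold for independent set polytopes of bipartite graphs.

The proof of the main result has two parts. First, we show that every path can be reorganized, without getting longer, into *sweeps*: blocks of steps in which overlapping connected sets are alternately added and removed. The distance is then exactly the cost of covering the difference of the endpoints by sweeps (Theorem 1). Sweeps generalize the strategy of flooding from a single center in two-color flooding games [16].

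Second, we approximate the covering problem. It resembles clustering to minimize the sum of radii, for which Charikar and Panigrahy [6] gave a constant-factor approximation and Gibson et al. [11] a quasi-polynomial scheme. We reach polynomial time by running a local search at each scale, from the bottom up, and charging the error at each scale only to the optimal sweeps of that scale. The analysis borrows shifting [14], ball growing [19] and exchange graphs [18].

## 2 Preliminaries and Notation

Let $\Pi$ be a poset with $N$ elements. The words *neighbor* and *connected*, and paths between elements, refer to its comparability graph. An *ideal* is a down-closed subset. The *order polytope* of $\Pi$ is the convex hull of the characteristic vectors of ideals, and $\operatorname{dist}(I,J)$ denotes distance on its 1-skeleton. We use two known facts.

**Proposition 1** ([21, 13]). *Two distinct ideals are adjacent if and only if their symmetric difference is connected. In that case one of them contains the other.*

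**Proposition 2** ([15, 12, 1, 9]). *For an instance with strict preferences, $\mathcal P_{SM}$ is affinely isomorphic to the order polytope of its rotation poset. The poset, and the correspondence between its ideals and the stable matchings, are computable in polynomial time. Conversely, given a finite poset, one can construct in polynomial time an instance having it as rotation poset.*

We may therefore work with ideals. Fix two ideals $I,J$ and put $D=I\triangle J$. The *type* of an element records whether it lies in $I$ and whether it lies in $J$. No element of $I\setminus J$ is comparable to one of $J\setminus I$, so neighbors in $D$ have the same type.

Switching the components of $D$ one by one gives $\operatorname{dist}(I,J)\le N$. To see how much this can lose, let $\Pi$ consist of an element $b$ below $N-1$ incomparable elements, and take $I=\{b\}$ and $J=\Pi$. Then $D$ has $N-1$ components, but $I,\emptyset,J$ is a path of length two.

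## 3 Sweeps

An integer interval $[s,e)=\{s,\dots,e-1\}$ with $s<e$ is **admissible** for $v\in\Pi$ if
$$s\text{ is even}\iff v\in I,\qquad e\text{ is even}\iff v\in J.$$
Its length is odd exactly when $v\in D$.

**Definition 1.** A **sweep** with *range* $[p,q)$, where $p<q$, is a sequence $\Sigma=(S_t)_{t\in\mathbb Z}$ of subsets of $\Pi$, called *slices*, such that:

- **(S1)** $S_t$ is nonempty and connected for $t\in[p,q)$, and empty otherwise;
- **(S2)** $S_{t-1}\cap S_t\ne\emptyset$ for $p<t<q$;
- **(S3)** for each $v$, every maximal interval of times $t$ with $v\in S_t$ is admissible for $v$.

The intervals in (S3) are the *runs* of $v$, and $v$ is *present* at time $t$ if $v\in S_t$. The *length* of $\Sigma$ is $|\Sigma|=q-p$. Its *support* is $\bigcup_tS_t$. We say that a sweep meets or covers a set if its support does.

Informally, $S_t$ is removed from the current ideal when $t$ is even, and added when $t$ is odd.

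Shifting time by an even number preserves sweeps. Reversing time by $t\mapsto-1-t$ exchanges the roles of $I$ and $J$. Making an element present throughout an additional admissible interval preserves (S3). For even $h\ge0$, *stretching by $h$* replaces $S_t$ with $S_{t-h}\cup\dots\cup S_t$. This extends every run by $h$ and, by (S2), gives a sweep of length $|\Sigma|+h$.

**Lemma 1.** *Every run $[s_0,e_0)$ of an element $v_0$ begins a **backward trail**: a sequence of runs $[s_i,e_i)$ of elements $v_i$ such that $v_{i+1}$ is a neighbor of $v_i$,*
$$s_{i+1}\le s_i<e_{i+1},$$
*and the last run starts at $p$. If $p\le t<s_0$ and $i$ is the first index with $s_i\le t$, then $v_i\in S_t$.*

*Proof.* If $s_0>p$, walk inside $S_{s_0}$ from $v_0$ until first reaching an element of $S_{s_0-1}$. For each element visited, take its run containing $s_0$. The last of these runs starts before $s_0$, and we repeat from there. The final claim holds because $e_i>s_{i-1}>t$. ∎

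By time reversal, every run also begins a **forward trail**, along which the ends $e_i$ are nondecreasing and reach $q$. If $e_0\le t<q$, its first run with $e_i>t$ contains $t$.

The next lemma moves the start of a run two steps earlier while increasing the length by at most one.

**Lemma 2.** *Given a backward trail, extend each of its runs with $s_i>p$ to start at $s_i-2$. The result is a sweep with range contained in $[p-1,q)$.*

*Proof.* Suppose the extension makes $v_i$ present at a time $t\ge p$, so that $s_i-2\le t<s_i$. Every later $v_j$ with $s_j>t$ is now present at $t$, and the first with $s_j\le t$ belongs to the old slice. Hence the new slice is connected.

The slice at $p-1$ consists of the $v_i$ with $s_i=p+1$. These are consecutive on the trail and are also present at $p$. So this slice, if nonempty, is connected and meets the next one. ∎

**Lemma 3.** *In each of the following cases, one can construct a sweep whose support is the union of the given supports, in time polynomial in $N$ and the total length.*

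*(a) If $\Sigma_1$ and $\Sigma_2$ meet, its length is at most $|\Sigma_1|+|\Sigma_2|-1$.*

*(b) If any number of sweeps, each of length at most $r$, meet $\Sigma$, its length is at most $|\Sigma|+2r$.*

*Proof.* Say that a sweep has *profile* $(\alpha,\gamma,\beta)$ at $z$ if $z$ is present throughout an admissible interval $[s,s+\gamma)$ and the range is contained in $[s-\alpha,s+\gamma+\beta)$. Without changing the support, we can pass to the profile
$$(\max\{\alpha-1,0\},\ \gamma+2,\ \beta).\tag{1}$$
Indeed, consider the run of $z$ containing $s$. If it starts before $s$, then by parity it contains $s-2$, and no change is needed. If it starts at $s>p$, apply Lemma 2. If it starts at $s=p$, prepend two slices $\{z\}$. By time reversal, we can also pass to
$$(\alpha,\ \gamma+2,\ \max\{\beta-1,0\}).\tag{2}$$

(a) Let $z$ lie in both supports, and take profiles at $z$ with $\alpha_i+\gamma_i+\beta_i=|\Sigma_i|$. Put $\alpha=\min_i\alpha_i$, $\beta=\min_i\beta_i$ and $\gamma=\max_i\gamma_i$. Note that $\gamma_1\equiv\gamma_2\pmod 2$. Apply (1) to $\Sigma_i$ a total of $\alpha+(\gamma-\gamma_i)/2$ times, and (2) a total of $\beta$ times. It then has profile
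$$(\alpha_i-\alpha,\ \gamma+2\alpha+2\beta,\ \beta_i-\beta).$$
Shift the sweeps so that the two intervals of $z$ coincide. During this interval both contain $z$. Before it at most one of them has nonempty slices, and likewise after it. Their slicewise union is therefore a sweep, of length at most
$$|\alpha_1-\alpha_2|+\gamma+2\alpha+2\beta+|\beta_1-\beta_2|=|\Sigma_1|+|\Sigma_2|-\min_i\gamma_i.$$

(b) Stretch $\Sigma$ by $2r$. For each short sweep, choose an element $z$ that it shares with $\Sigma$. Using (1) and (2), give it a profile $(0,\gamma,0)$ at $z$ with $\gamma\le2r$. Shift it to start together with a run of $z$ in the stretched $\Sigma$. That run contains its whole range, so the slicewise union of all the sweeps is a sweep. ∎

**Lemma 4.** *Given $[p,q)$ and **roots** $r_p,\dots,r_{q-1}\in\Pi$, consider the sweeps with this range and with $r_t\in S_t$ for all $t$. In time polynomial in $N$ and $q-p$, one can decide whether such a sweep exists and, if so, find one that contains all the others slicewise.*

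*Proof.* Start with all pairs consisting of an element and an admissible interval for it inside $[p,q)$. Let $S_t$ be the set of elements having a surviving interval that contains $t$. Repeatedly delete a pair if, at some time $t$ of its interval, its element is not connected to $r_t$ inside $S_t$.

By induction, no run of a sweep of the required kind is ever deleted. If such a sweep exists, the final sequence contains it and has connected slices, so it satisfies (S1)–(S3). It thus suffices to test the final sequence. ∎

Call a sweep **maximal** if no other sweep with the same range contains it slicewise. Choosing one root in each slice and applying Lemma 4 extends any sweep to a maximal one.

## 4 A characterization of distance

This section establishes an exact formula for the distance.

**Theorem 1.** *For any ideals $I,J$ of a finite poset, $\operatorname{dist}(I,J)$ equals the minimum total length of a family of sweeps covering $I\triangle J$. A cover of total length $L$ can be converted into a path of length at most $L$ in time polynomial in $N$ and $L$.*

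Both inequalities rest on the following properties of maximal sweeps.

**Lemma 5.** *Let $\Sigma$ be a maximal sweep with support $A$.*

*(a) If $u\in A$ and a neighbor $v$ of $u$ lies in $D$ or has the type of $u$, then $v\in A$.*

*(b) Let $Y$ be connected, contained in $I$ or disjoint from $I$, and such that $Y\cap D\subseteq A$. Then all runs of elements of $Y$ start at the same time. The same holds with $J$ in place of $I$ and ends in place of starts.*

*In particular, every $v\in A$ has exactly one run, which we denote by $[s(v),e(v))$.*

*Proof.* (a) If the types agree, a run of $u$ is admissible for $v$. Otherwise $v\in D$ and $u\notin D$. Then a run of $u$ has length at least two, and contains an interval of length one that is admissible for $v$. In both cases, making $v$ present on that interval gives a sweep, so $v\in A$ by maximality.

(b) Suppose not. Then there are $x,y\in Y$ with runs $[s,e)$ and $[s',e')$, where $s<s'$, such that either $x=y$ or they are joined by a path whose set $U$ of inner elements lies in $Y\setminus A$. If $x=y$, put $U=\emptyset$. The starts $s,s'$ have the same parity and $U\cap D=\emptyset$, so $[s,s')$ is admissible for the elements of $U$.

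Put $\tau=(s+s')/2$. Take a backward trail from the run of $y$ and a forward trail from the run of $x$. Enlarge $\Sigma$ as follows:

- make $U$ present throughout $[s,s')$;
- extend each run of the backward trail with $s_i>\tau$ to start at $2\tau-s_i$;
- extend each run of the forward trail with $e_i<\tau$ to end at $2\tau-e_i$.

Parities are preserved, and only slices at times in $[s,s')$ change. We check that these stay connected.

Let $\tau\le t<s'$. All runs of the backward trail with $s_i>t$ now contain $t$, and by Lemma 1 they connect $y$ to the old slice. The set $U$ is attached to $y$. The runs of the forward trail that newly contain $t$ form an initial segment of that trail. If this segment is nonempty, it begins with $x$ and is thus attached to $U\cup\{y\}$.

Let $s\le t<\tau$. Either $x$ lies in the old slice, or the runs of the forward trail with $e_i\le t$, which now all contain $t$, connect it to the old slice. The set $U$ is attached to $x$. The runs of the backward trail that newly contain $t$ form an initial segment beginning with $y$, and so are attached to $U\cup\{x\}$.

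We have obtained a sweep with the same range in which $y$ is newly present at $s'-1$. This contradicts maximality. The statement for $J$ follows by time reversal, and the last claim by taking $Y=\{v\}$. ∎

### 4.1 Proof of the "≤" part

Given a cover, repeatedly make all sweeps maximal and merge two that meet, using Lemma 3(a). We reach a cover by maximal sweeps with disjoint supports, of no greater total length.

Starting from $I$, we execute these sweeps one after another. For a sweep with support $A$ and range $[p,q)$, define sets $K_p,\dots,K_q$ as follows. Elements outside $A$ keep their current status. An element $v\in A$ belongs to $K_t$ exactly when
$$h_t(v):=\operatorname{median}\{s(v),t,e(v)\}$$
is even. Then $K_p$ is the current ideal, $K_q$ agrees with $J$ on $A$, and $K_t\triangle K_{t+1}=S_t$ is connected. By Proposition 1, it remains to show that each $K_t$ is an ideal. Suppose that $u<v$, $v\in K_t$ and $u\notin K_t$. Since $K_p$ is an ideal, at least one of $u,v$ lies in $A$.

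*Case 1: exactly one lies in $A$.* By Lemma 5(a), the other lies outside $D$ and the two have different types. If $v\notin A$, then $v\in I\cap J$, which forces $u\in I\cap J$. If $u\notin A$, then $u\notin I\cup J$, which forces $v\notin I\cup J$. Either way the types agree, a contradiction.

*Case 2: both lie in $A$.* Here $h_t(v)$ is even and $h_t(u)$ is odd, so $h_t(w)\ne t$ for some $w\in\{u,v\}$. Suppose $t<s(w)$. If $w=v$, then $v\in I$ and hence $u\in I$. If $w=u$, then $u\notin I$ and hence $v\notin I$. In both cases Lemma 5(b) gives $s(u)=s(v)>t$, so $h_t(u)=h_t(v)$, a contradiction. If instead $t>e(w)$, the same argument applies with $J$.

Since the sweeps cover $D$, the path ends at $J$. ∎

### 4.2 Proof of the "≥" part

Fix $J$, and let $\operatorname{cov}(I)$ be the minimum total length of a cover for the pair $(I,J)$. As $\operatorname{cov}(J)=0$, it suffices to prove
$$\operatorname{cov}(I')\le\operatorname{cov}(I)+1\quad\text{whenever $I'$ is adjacent to $I$.}$$
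The set $Y=I\triangle I'$ is connected, and is contained in $I$ or disjoint from $I$. Take an optimal cover for $(I,J)$ with as few sweeps as possible, and make them maximal. Their supports are disjoint by Lemma 3(a).

*Claim 1: At most one of these sweeps meets $Y$.*

*Proof of Claim 1.* Otherwise take a shortest path in $Y$ between two different supports, say from $x$ in $\Sigma_1$ to $y$ in $\Sigma_2$. Its set $U$ of inner elements avoids all supports, and hence avoids $D$. All elements of $Y\setminus D$ have the same type. So if $x\notin D$, Lemma 5(a) would put the next element of the path in $\Sigma_1$. Thus $x\in D$, and likewise $y\in D$. The same lemma now gives $U\neq\emptyset$.

The two slices $U\cup\{x,y\}$ and $U$, started at a time of suitable parity, form a sweep of length two. Merging it with $\Sigma_1$ and then with $\Sigma_2$ gives one sweep of length at most $|\Sigma_1|+|\Sigma_2|$. This contradicts the choice of the cover. ⋄

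Sweeps that avoid $Y$ are also sweeps for $(I',J)$. If all sweeps avoid $Y$, then $Y\cap D=\emptyset$. The single slice $Y$ is then a sweep for $(I',J)$, and adding it gives the required cover.

Otherwise, let $\Sigma$ be the sweep meeting $Y$, with support $A$ and range $[p,q)$. Then $Y\cap D\subseteq A$, so by Lemma 5(b) all runs of elements of $Y$ start at a common time $s$. We add $Y$ to the slice at time $s-1$, as follows.

If $s=p$, we simply prepend the slice $Y$. If $s>p$, take a backward trail from a run of an element of $Y$. It ends outside $Y$. Let $v_i$ be its last element in $Y$, so that $s_i=s$. If $s_{i+1}<s$, then $v_{i+1}$ is present at $s-1$. If $s_{i+1}=s$, we make it present there by applying Lemma 2 to the part of the trail starting at $v_{i+1}$. This changes no run of an element of $Y$. In both cases, adding $Y$ now keeps the slice at $s-1$ connected.

The length has grown by at most one. An element $v\in Y\cap A$ now has the run $[s-1,e(v))$. An element of $Y\setminus A$, which lies outside $D$, has the run $[s-1,s)$. These runs are admissible for $(I',J)$. The resulting sweeps cover $D\cup Y\supseteq I'\triangle J$, which completes the proof of Theorem 1. ∎

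**Corollary 1.** *Whether $\operatorname{dist}(I,J)\le d$ can be decided in time $N^{O(d)}$.*

*Proof.* Enumerate the lengths and starting parities of the sweeps, and their at most $d$ roots in total. Apply Lemma 4 and test whether $D$ is covered. ∎

## 5 Approximating the distance

**Theorem 2.** *For every $\varepsilon\in(0,1]$, given ideals $I,J$ of an $N$-element poset, one can find a path between them of length at most $(1+\varepsilon)\operatorname{dist}(I,J)$ in time $N^{2^{O(1/\varepsilon)}}$. In particular, for strict preferences, shortest paths on $\mathcal P_{SM}$ admit a polynomial-time approximation scheme.*

Put $k=\lceil14/\varepsilon\rceil$ and $Q=121k^22^k$.

### 5.1 A polynomial family of sweeps

Apply Lemma 4 to every range that starts at $0$ or $1$ and has length at most $2N$, and to every root sequence that changes value at most $2k$ times. Let $\mathcal C$ be the family of sweeps obtained. It can be computed in time $N^{O(k)}$.

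**Lemma 6.** *The support of any sweep of length $c\le N$ is covered by a member of $\mathcal C$ of length at most $(1+1/k)c$.*

*Proof.* Shift the sweep so that $p\in\{0,1\}$. If $c<2k$, any choice of one root per slice will do.

Otherwise let $h$ be the largest even integer with $h\le c/k$, so that $h\ge c/(2k)$. Stretch the sweep by $h$. An element of the old slice $S_t$ is now present at all times $t,\dots,t+h$. At most $\lceil c/h\rceil+1\le2k+1$ such intervals cover the new range. Hence the stretched sweep has a root sequence with at most $2k$ changes. ∎

For the analysis, fix a cover $\mathcal O\subseteq\mathcal C$ of $D$ of minimum total length. By Theorem 1 and Lemma 6,
$$\sum_{\Sigma\in\mathcal O}|\Sigma|\le(1+1/k)\operatorname{dist}(I,J)\le2N.\tag{3}$$

**Lemma 7.** *If the supports of some members of $\mathcal O$ are all covered by one sweep of length $L$, these members have total length at most $2L$.*

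*Proof.* For $L>N$, use (3). For $L\le N$, Lemma 6 lets us replace them by one member of $\mathcal C$ of length at most $2L$, and $\mathcal O$ is optimal. ∎

### 5.2 The algorithm

We run the following procedure for each $\theta\in\{0,\dots,k-1\}$ and keep the best result. Put $R_0=0$ and $R_j=2^{\theta+(j-1)k}$ for $j\ge1$. A sweep $\Sigma\in\mathcal C$ has *level* $j$ if $R_{j-1}<|\Sigma|\le R_j$. Its *price* is then
$$\pi(\Sigma)=|\Sigma|+4R_{j-1}\le\min\{5|\Sigma|,\,2R_j\}.$$
The price of a family is the sum of the prices of its members.

The procedure builds partitions $\mathcal X_0,\mathcal X_1,\dots$ of $D$ into *clusters*. Each cluster $X$ has a price $\pi(X)$, and comes with a sweep of length at most $\pi(X)$ that covers it. The partition $\mathcal X_0$ consists of singletons of price one.

In stage $j\ge1$, the clusters of $\mathcal X_{j-1}$ are called *items*. We maintain *groups*, each consisting of a level-$j$ sweep and some items that meet it. Each item belongs to at most one group, and items in no group are *free*. The current *cost* is the total price of the sweeps of the groups plus the total price of the free items. Initially all items are free.

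A *move* is specified by a possibly empty set $\mathcal A$ of at most $Q$ level-$j$ sweeps:

1. Open a new group for each member of $\mathcal A$.
2. Transfer every item that meets a member of $\mathcal A$ to the new group of one such member.
3. Dissolve each old group whose remaining items have total price less than the price of its sweep. These items become free.

We perform moves as long as one of them decreases the cost. Then $\mathcal X_j$ consists of the free items and of one cluster per group. This cluster is the union of the items of the group, and its price is that of the group's sweep $\Sigma$.

By induction, for $j\ge1$ all clusters of $\mathcal X_j$ have price at most $2R_j$. A new cluster also has a covering sweep within its price. For $j=1$ the items are singletons and $\Sigma$ itself covers them. For $j\ge2$, apply Lemma 3(b) to $\Sigma$ and the sweeps of the items, with $r=2R_{j-1}$.

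We stop after the first stage with $R_j\ge2N$, and convert the sweeps of the final clusters into a path by Theorem 1. The cost is a nonnegative integer that starts at $|D|$, carries over between stages and decreases with every move. There are therefore at most $N$ moves, each found in time $N^{O(kQ)}$. This gives the running time in Theorem 2.

### 5.3 Bounding the cost

For a fixed sweep $\Sigma$, the nonzero values of $R_{j-1}$ in its price, as $\theta$ varies, are distinct powers of two smaller than $|\Sigma|$. Their sum is less than $2|\Sigma|$. By averaging, we may fix $\theta$ with
$$\pi(\mathcal O)\le(1+8/k)\sum_{\Sigma\in\mathcal O}|\Sigma|.\tag{4}$$

Let $\mathcal O_j$ consist of the level-$j$ members of $\mathcal O$. For $X\in\mathcal X_j$, let $\operatorname{res}(X)$ be the total price of the items in $X$ that meet no member of $\mathcal O_j$. A free item counts here as its own only item.

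**Lemma 8.** *For every stage $j$,*
$$\sum_{X\in\mathcal X_j}\max\{\pi(X)-\operatorname{res}(X),0\}\le(1+1/k)\,\pi(\mathcal O_j).$$

*Proof.* Form a graph on $\mathcal O_j$ by joining two sweeps when they meet a common cluster of $\mathcal X_j$.

The supports in a ball of radius $i$ in this graph are covered by one sweep of length at most $(6i+1)R_j$. Indeed, to increase the radius by one, apply Lemma 3(b) first to the sweeps of the clusters met, with $r=2R_j$, and then to the new members of $\mathcal O_j$, with $r=R_j$. By Lemma 7, such a ball has total length at most $2(6i+1)R_j$, and hence price at most $10(6i+1)R_j$. On the other hand, each vertex has length at least $2^{-k}R_j$.

Choose a vertex, and let $B_i$ be the ball of radius $i$ around it in the current graph. Take the least $i$ with $\pi(B_{i+1})\le(1+1/k)\pi(B_i)$. Record $B_{i+1}$, delete $B_i$, and repeat until no vertex remains. We always have $i<10k^2$, since otherwise
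$$2^{10k}\le(1+1/k)^{10k^2}\le10(60k^2+1)2^k,$$
which is false. Each recorded set therefore has at most $2(60k^2+1)2^k\le Q$ members. The recorded sets have total price at most $(1+1/k)\pi(\mathcal O_j)$. Every nonempty clique lies in a recorded set, namely the one recorded when its first vertex is deleted. We also record the empty set.

The members of $\mathcal O_j$ that meet a cluster $X$ form a clique. Assign $X$ to a recorded set $\mathcal A$ containing this clique, and consider the move $\mathcal A$ at the end of stage $j$. It leaves in $X$ exactly the items counted by $\operatorname{res}(X)$. The contribution of $X$ to the cost thus falls to $\min\{\pi(X),\operatorname{res}(X)\}$. No old contribution increases, and the new groups cost $\pi(\mathcal A)$. Since the move does not decrease the cost,
$$\sum_{X\text{ assigned to }\mathcal A}\max\{\pi(X)-\operatorname{res}(X),0\}\le\pi(\mathcal A).$$
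Summing over the recorded sets proves the lemma. ∎

*Proof of Theorem 2.* Call $X\in\mathcal X_j$ *clean* if it meets no member of $\mathcal O$ of level greater than $j$. Let $\Phi_j$ be the total price of the clean clusters of $\mathcal X_j$. Since $\mathcal O$ covers $D$, we have $\Phi_0=0$.

If $X\in\mathcal X_j$ is clean, then each item counted by $\operatorname{res}(X)$ is a clean cluster of $\mathcal X_{j-1}$. Lemma 8 therefore gives
$$\Phi_j\le\Phi_{j-1}+(1+1/k)\,\pi(\mathcal O_j).$$
After the last stage every cluster is clean. By (3) and (4), the final cost, and hence the length of the path, is at most
$$(1+1/k)^2(1+8/k)\operatorname{dist}(I,J)\le(1+14/k)\operatorname{dist}(I,J)\le(1+\varepsilon)\operatorname{dist}(I,J).$$
The statement about $\mathcal P_{SM}$ follows from Proposition 2. ∎

## 6 Limits of approximation

### 6.1 Exact distances without ties

**Theorem 3.** *Given an instance with strict preferences, two stable matchings and an integer $d$, it is NP-complete to decide whether their distance on $\mathcal P_{SM}$ is at most $d$. This holds even if the rotation poset has no chain of three elements.*

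*Proof.* Distances are at most $N$ and adjacency is easy to test, so the problem is in NP. By Proposition 2, it suffices to prove hardness for order polytopes. We reduce from satisfiability. Consider a formula with variables $1,\dots,\nu$ and clauses $1,\dots,\kappa$, and put $\ell=4\nu+5$.

*A layered graph.* The graph $H$ has layers $V_1,\dots,V_\ell$, and each node has a label in $\{0,\dots,\kappa\}$. The layers $V_1=\{a\}$ and $V_\ell=\{b\}$ consist of the *poles*, which have label $0$. For $1\le i\le\nu$, each of $V_{2i}$ and $V_{2i+1}$ has one node for every pair of a label and a truth value. Each remaining layer has one node per label.

Nodes $u\in V_t$ and $w\in V_{t+1}$ are adjacent if they have the same label or $w$ has label $0$, with the following changes when $t=2i\le2\nu$. There we keep only the edges whose ends carry the same truth value. We also join the node of $V_{2i}$ with label $0$ and value $\beta$ to the node of $V_{2i+1}$ with label $j$ and value $\beta$, whenever setting variable $i$ to $\beta$ satisfies clause $j$.

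The poles and the nodes of the middle layer $V_{2\nu+3}$ are *marked*. A set $A$ of nodes is *good* if it contains the marked nodes, meets every layer, and $A\cap(V_t\cup V_{t+1})$ is connected for all $t<\ell$.

*Claim 2: A good set exists if and only if the formula is satisfiable.*

*Proof of Claim 2.* Given a satisfying assignment, use only nodes consistent with it. Take label $0$ in every layer. Take label $j$ in the layers $V_{2i+1},\dots,V_{\ell-1}$, where $i$ is the first variable satisfying clause $j$. All chosen nodes of $V_t$ are adjacent to the chosen node of label $0$ in $V_{t+1}$, and each chosen node of $V_{t+1}$ has a chosen neighbor in $V_t$. So the set is good.

Conversely, a good set uses a single truth value in $V_{2i}\cup V_{2i+1}$, which defines an assignment. Each of its nodes other than $a$ has a neighbor in the set in the preceding layer. Follow such neighbors from the middle node of label $j\ge1$ back to $a$. The first edge on which the label changes shows that clause $j$ is satisfied. ⋄

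*The poset.* Obtain $\hat H$ by replacing each node $u$ other than the poles with copies $(u,c)$, one for each *column* $c\in\{0,\dots,2\ell(\ell+1)\}$. Join $(u,c)$ to $(w,c')$ if $uw$ is an edge of $H$ and $|c-c'|\le1$. Join each pole to all copies of its neighbors. Copies inherit layers and marks. Write $\delta$ for distance in $\hat H$.

Order the nodes by putting each node of an odd layer below its neighbors. All marked nodes lie in odd layers. Above each marked node, add a *pendant* element comparable to nothing else. Let $I$ be the union of the odd layers, and let $J$ consist of $I$ and the pendants. Thus $D$ is the set of pendants. We show that $\operatorname{dist}(I,J)\le\ell+1$ if and only if a good set exists.

Given a good set, give the run $[t-1,t+1)$ to all nodes of $\hat H$ arising from its nodes in $V_t$. Give the run $[t,t+1)$ to their pendants. This is a sweep of length $\ell+1$ covering $D$, and Theorem 1 applies.

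For the converse, first consider any sweep $\Sigma$ with range $[p,q)$. Let the *anchor* of a pendant be its neighbor, and let a node be its own anchor. Runs of adjacent nodes have starts of opposite parity, and ends of opposite parity. Hence the elements of the first slice have a common anchor $\alpha$, and those of the last slice have a common anchor $\omega$. For the same reason, the start drops at every change of anchor along a backward trail, and the end rises at every change along a forward trail. So every run $[s,e)$ of a node $v$ satisfies
$$s\ge p+\delta(\alpha,v),\qquad e\le q-\delta(v,\omega),\qquad e-s\ge2.\tag{5}$$
In particular,
$$\delta(\alpha,v)+\delta(v,\omega)\le|\Sigma|-2.\tag{6}$$
Adding (6) for two nodes $u,v$ of the support gives $\delta(u,v)\le|\Sigma|-2$.

Now suppose that $D$ has a cover of total length at most $\ell+1$. Choose middle nodes $z_0,\dots,z_{\ell+1}$, with $z_i$ in column $2\ell i$. A path between two of them passes through a pole or has at least $2\ell$ edges, so their distance is at least $\ell-1$. Some sweep $\Sigma$ covers two of their pendants. Its support is connected, so it contains the two nodes themselves, and $|\Sigma|\ge\ell+1$. Thus $\Sigma$ is the only sweep, has length $\ell+1$, and covers all marked nodes.

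Some $z_i$ is at least $\ell$ columns away from each of $\alpha,\omega$ that is not a pole. By (6), shortest paths from $\alpha$ and $\omega$ to $z_i$ have total length at most $\ell-1$, so both contain a pole. Each pole is at distance at least $(\ell-1)/2$ from $z_i$. Hence $\alpha$ and $\omega$ are poles themselves. They are distinct, since otherwise (6) fails at the other pole.

If $\alpha=a$, then (5) forces every node of the support in layer $t$ to have the single run $[p+t-1,p+t+1)$. If $\alpha=b$, the same holds with the layers numbered in reverse. The nodes of the support in two consecutive layers therefore form a slice with its pendants removed, and so are connected. The support meets every layer, since it connects the poles. Forgetting columns gives a good set. ∎

Since distances are integers bounded by $N$, a fully polynomial approximation scheme would imply P = NP.

If a poset has no chain of three elements, complementing the coordinates of its minimal elements turns its order polytope into the independent set polytope of its comparability graph. Every bipartite graph arises in this way. Hence shortest paths on independent set polytopes of bipartite graphs are NP-hard to compute and admit a polynomial-time approximation scheme.

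### 6.2 Distances with ties

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the distance between two given vertices of $\mathcal P_{SMT}$ within a factor $n^{1/2-\varepsilon}$. This holds even if only men have ties and all ties have length two.*

*Proof.* For every $\eta>0$, approximating the chromatic number $\chi(G)$ of a graph $G=(V,E)$ within $|V|^{1-\eta}$ is NP-hard [22]. We construct an instance with $O(|V|^2)$ people and two stable matchings whose distance lies between $\chi(G)$ and $2\chi(G)$.

Introduce binary variables $h$, and $x_v,t_v$ for $v\in V$. Each variable $z$ has a gadget of four people with the following lists, best first:
$$m_z:\ w_z,\ *,\ w'_z;\qquad m'_z:\ w'_z,\ w_z;\qquad w_z:\ m'_z,\ *,\ m_z;\qquad w'_z:\ m_z,\ m'_z.$$
For each edge $e=uv$, add a man $g_e$ who is indifferent between two new women $w_{e,u}$ and $w_{e,v}$. Their lists are $g_e,*$. The symbol $*$ stands for a person's partners in the following *cross pairs*, in any strict order: $m_{x_v}$ is paired with $w_h$, with $w_{t_v}$, and with $w_{e,v}$ for each $e\ni v$.

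Every gadget woman is the unique first choice of a man, so she is matched in every stable matching. The women of the $x_v$-gadget have no cross pairs, and thus marry its two men. Consequently no cross pair is ever matched. Each gadget is in state $z=0$, where its men get their first choices, or in state $z=1$, where its women do. Each $g_e$ is matched. Let $y_{e,v}$ indicate that his partner is $w_{e,v}$.

In a matching of this form only cross pairs can block. The stable matchings therefore correspond, by an affine isomorphism, to the binary solutions of
$$x_v\le h,\qquad x_v\le t_v,\qquad x_v\le y_{e,v}\ \ (e\ni v),\qquad y_{e,u}+y_{e,v}=1\ \ (e=uv).\tag{7}$$
In each solution, $\{v:x_v=1\}$ is independent in $G$. Fix a feasible $y$. Let both endpoints have this $y$, together with $h=0$ and $x=0$. One has $t=0$ and the other has $t=\mathbf 1$.

Given a coloring, treat each nonempty color class $X$ in two steps. First raise $h$, raise $x_v$ and $t_v$ for all $v\in X$, and switch those pairs of $y$-variables that (7) forces to switch. Then restore $h$, $x$ and $y$. In each step, the constraints that are tight at both ends force all changing variables to change together. With the other variables fixed, they define a face with exactly two vertices, so the step is an edge. The distance is thus at most $2\chi(G)$.

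Conversely, consider an edge along which $t_v$ rises. Then $x_v=0$ at its start. If also $x_v=0$ at its end, exchanging the values of $t_v$ at the two ends gives two solutions with the same midpoint. For an edge, this is possible only if $t_v$ is the sole variable that changes. Hence the vertices $v$ whose $t_v$ rises along a given edge either form a singleton or all have $x_v=1$ at its end. In both cases they form an independent set. Every $t_v$ must rise somewhere on the path, so the distance is at least $\chi(G)$. ∎

## References

1. Aprile, M., Cevallos, A., Faenza, Y.: On 2-level polytopes arising in combinatorial settings. SIAM J. Discrete Math. 32 (2018)
2. Bauckholt, F., Sanità, L.: On the diameter of the polytope of the stable marriage with ties. arXiv:2003.10277 (2020)
3. Black, A.E., Steiner, R.: Finding short paths on simple polytopes. arXiv:2603.05482 (2026)
4. Cardinal, J., Mann, K., Suzuki, A., Suzuki, T., Tamura, Y., Zhou, X.: Finding shortest reconfiguration sequences on independent set polytopes. arXiv:2604.24132 (2026)
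5. Cardinal, J., Steiner, R.: Inapproximability of shortest paths on perfect matching polytopes. IPCO (2023)
6. Charikar, M., Panigrahy, R.: Clustering to minimize the sum of cluster diameters. J. Comput. Syst. Sci. 68 (2004)
7. Dorfer, J.: Flip distance between triangulations of convex polygons is NP-complete. arXiv:2602.22874 (2026)
8. Eirinakis, P., Magos, D., Mourtos, I.: From one stable marriage to the next: how long is the way? SIAM J. Discrete Math. 28 (2014)
9. Faenza, Y., Zhang, X.: Affinely representable lattices, stable matchings, and choice functions. Math. Program. 197 (2023)
10. Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer. Math. Monthly 69 (1962)
11. Gibson, M., Kanade, G., Krohn, E., Pirwani, I.A., Varadarajan, K.: On metric clustering to minimize the sum of radii. Algorithmica 57 (2010)
12. Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)
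13. Hibi, T., Li, N., Sahara, Y., Shikama, A.: The numbers of edges of the order polytope and the chain polytope of a finite partially ordered set. Discrete Math. 340 (2017)
14. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32 (1985)
15. Irving, R.W., Leather, P.: The complexity of counting stable marriages. SIAM J. Comput. 15 (1986)
16. Lagoutte, A., Noual, M., Thierry, E.: Flooding games on graphs. Discrete Appl. Math. 164 (2014)
17. Lee, J.: A refinement of the edge theorem for order and chain polytopes. arXiv:2610.07413 (2026)
18. Mustafa, N.H., Ray, S.: Improved results on geometric hitting set problems. Discrete Comput. Geom. 44 (2010)
19. Nieberg, T., Hurink, J., Kern, W.: Approximation schemes for wireless networks. ACM Trans. Algorithms 4 (2008)
20. Ratier, G.: On the stable marriage polytope. Discrete Math. 148 (1996)
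21. Stanley, R.P.: Two poset polytopes. Discrete Comput. Geom. 1 (1986)
22. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. 3 (2007)
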